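# The Critical Length for Estimating a Bounded-Energy Cepstrum of a Gaussian Signal

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how long a cepstrum can be and still be estimated from $2n$ samples of a zero-mean stationary Gaussian signal. The cepstrum is assumed to vanish beyond lag $d$ and to have energy at most a fixed $B^2$. The normal model behind cepstrum thresholding and smoothing predicts a risk of order $d/n$ for all $d<n$. We show that the minimax risk has a transition at**
$$d_n=n^{2/3}(\ln n)^{2/3}(\ln\ln n)^{1/3}.$$
**If $d/d_n\to0$, it equals $n^{o(1)}d/n$. If $d/d_n\to\infty$, it tends to $B^2$, the risk of ignoring the data. For uniformly bounded spectra, consistency is lost at order $n^{2/3}\ln n$ instead. By contrast, thresholding the empirical cepstrum, or applying the best of polynomially many linear smoothers of bounded norm to it, fails in the worst case once $d/\ln^2n\to\infty$ with $d=o(n)$.**

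***Index Terms*—Cepstrum, exponential model, minimax lower bound, potential theory, spectral leakage.**

## I. Introduction

Cepstral analysis originated with [1], and many current estimators exploit the fact that cepstral energy tends to lie at small lags. Examples are the thresholding rule of Stoica and Sandgren [2] and the *SURESmooth* procedure of Lai, Lee, Wong, and Yao [3]. The aim here is to find out how much any estimator can gain over such methods.

Let $y_0,\ldots,y_{2n-1}$ be samples of a real, zero-mean, stationary Gaussian signal with spectrum $\Phi$ and log-spectrum
$$\varphi(\omega)=\ln\Phi(\omega)=c_0+2\sum_{k\ge1}c_k\cos k\omega .$$
Write $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f$ and $\|f\|^2=\langle|f|^2\rangle$, and normalize convolutions in the same way. We identify $\varphi$ with its cepstrum $\mathbf c$, so that $\|\mathbf c\|^2=c_0^2+2\sum_{k\geq1} c_k^2$. For fixed $B>0$ and $1\le d<n$, put
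$$\mathcal C_d=\{\varphi:\ c_k=0\text{ for }k>d,\ \|\varphi\|\le B\},\qquad \mathcal B_d=\{\varphi\in\mathcal C_d:\ \varphi\le1\}.$$
Thus $\mathcal C_d$ is a ball in Bloomfield's exponential model [4]. The minimax risk of a class $\mathcal C$ is
$$\mathcal M(\mathcal C)=\inf_{\tilde\varphi}\sup_{\varphi\in\mathcal C}\mathrm E\|\tilde\varphi-\varphi\|^2,$$
where $\tilde\varphi$ ranges over all estimators based on the samples. Since $d<n$, our $c_0,\ldots,c_n$ are exactly the discrete cepstral coefficients of [3]. Our loss is $n+1$ times theirs, to within a factor of two.

Let $\hat\Phi_j$ be the periodogram at $\omega_j=\pi j/n$, and let $\gamma$ be Euler's constant. The empirical cepstrum is
$$\hat c_k=\frac1{2n}\sum_{j=0}^{2n-1}(\ln\hat\Phi_j+\gamma)e^{\mathrm ik\omega_j},\qquad k=0,\ldots,n.$$
The theory in [3] takes as exact the model
$$\hat c_k\sim N(c_k,s_k^2)\ \text{ independently},\tag{1}$$
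with $s_k^2=\pi^2/(12n)$, doubled for $k=0,n$. Under (1), truncating $\hat{\mathbf c}$ at lag $d$ has risk $O(d/n)$ on $\mathcal C_d$. It is therefore consistent whenever $d=o(n)$. We show that, for actual Gaussian signals, this prediction can be nearly met for $d=o(d_n)$, and that no method is uniformly consistent beyond the order $d_n$.

The closest earlier work controls the dynamic range of $\Phi$. Exponential models of growing order are fitted in [5] and [6] to a fixed spectrum that is smooth away from the origin. Golubev, Nussbaum, and Zhou [7] justify a Gaussian white noise model for $\ln\Phi$ when $\Phi$ is bounded away from zero and lies in a ball of smoothness above $1/2$. Karnik, Romberg, and Davenport [8] give finite-sample leakage bounds for multitaper estimators, which involve the maximum of $\Phi$. To our knowledge, the largest estimable order under an energy constraint has not been determined before.

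Section II constructs an estimator, and Section III gives its risk bound together with the lower bounds. Section IV treats *SURESmooth* and thresholding, and Section V concludes. All proofs are in the Appendices.

## II. Proposed Method

Fix $\theta>0$ and put $d_n'=n^{2/3}\ln n$. We consider two cases, each with its own scale $\rho$:

- (a) $\mathcal C=\mathcal C_d$, $d\le\theta d_n$, and $\rho=C_0B\theta^{3/2}(\ln n)/d$;
- (b) $\mathcal C=\mathcal B_d$, $d\le\theta d_n'$, and $\rho=(B/n)^{2/3}$.

The absolute constant $C_0$ is fixed in Appendix B. If $d<\ln^3n$, we first replace $d$ by $\lceil\ln^3n\rceil$, which costs a factor $n^{o(1)}$ in the risk bound. Set
$$A=\ln^5n,\qquad H=e^{17d\rho}\ln^8n.$$
The method locates $\varphi$ to within $H$ at every frequency and then refines this pilot estimate.

### A. Spectral Envelope

A *filter* is a polynomial $p(\omega)=\sum_{t=0}^{2n-1}p_te^{\mathrm it\omega}$ with complex coefficients. Its output $p[y]=\sum_t p_ty_t$ has power
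$$\|p\|_\varphi^2=\mathrm E|p[y]|^2=\langle|p|^2e^\varphi\rangle .$$
Beside a high peak or inside a deep valley, every filter may be dominated by leakage. What remains visible is an envelope of $\varphi$.

Let $\mathcal D$ multiply the $k$th Fourier coefficient by $|k|$. Equivalently,
$$\mathcal Df(x)=\frac1{4\pi}\int_0^\pi\frac{2f(x)-f(x+t)-f(x-t)}{\sin^2(t/2)}\,dt.\tag{2}$$
The *envelope* of $\varphi$ is the smooth solution $\psi$ of
$$n+\mathcal D\psi=ne^{\varphi-\psi}=:\mu.\tag{3}$$
Subscripts on $\varphi$ carry over to $\psi$ and $\mu$. The envelope is a regularized weighted equilibrium potential [9], and the regularization is adapted from Berman [10]. Lemma 1 shows that $\psi$ exists. It also provides, for each $x$, a *peak filter* $p$ of degree $n$ with
$$p(x)=1,\qquad |p|^2e^\varphi\le n^Ce^{\psi(x)}\ \text{ everywhere}.\tag{4}$$

### B. Pilot Estimation Using a Filter Bank

Let $m=\lceil(n/d)\ln^2n\rceil$ and $q=\lfloor n/m\rfloor$. Define the window
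$$w(\omega)=\Big(\frac1q\sum_{t=0}^{q-1}e^{\mathrm it\omega}\Big)^m=\sum_tw_te^{\mathrm it\omega},\qquad W=|w|^2 .$$
The degree of $w$ is less than $n$.

For each Fourier frequency $x$, partition $\mathcal C_d$ into as few cells as possible so that two members of a cell differ by at most $1$ on $[x-1/q,x+1/q]$. From each cell take a $\varphi_*$ for which $\psi_*(x)$ is within $1$ of its infimum over the cell. Multiply its peak filter at $x$ by $w(\cdot-x)$, and call the resulting collection of filters $\mathcal F_x$. Following Capon's minimum power principle [11], compute
$$T(x)=\min_{p\in\mathcal F_x}\ln|p[y]|^2 .$$
Fix a finite subset of $\mathcal C$ that approximates every member of $\mathcal C$ to within $1$ in supremum norm. The pilot $\varphi_0$ is the first element of this subset that satisfies
$$\varphi_0(\omega_j)-A\le T(\omega_j)\le\psi_0(\omega_j)+A\quad\text{for all }j.\tag{5}$$
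If there is none, take $\varphi_0=0$.

### C. Refinement

For every $x$, compute the time-averaged tapered log-periodogram (cf. [12])
$$V(x)=\ln\frac{\sum_{s=0}^{n-1}|z_s(x)|^2}{n\langle W\rangle},\qquad z_s(x)=\sum_tw_te^{-\mathrm itx}y_{s+t}.$$
Let $\tilde V(x)$ be the point of $[\varphi_0(x)-H-1,\ \varphi_0(x)+H+1]$ nearest to $V(x)$. The proposed estimator $\tilde\varphi$ is the Fourier series of $\tilde V$ truncated at lag $d$.

## III. Asymptotic Optimality and the Critical Length

Below, $B$ and $\theta$ are fixed, $n\to\infty$, and $C_*$ is an absolute constant. The first theorem is proved in Appendix B.

*Theorem 1:* The proposed estimator satisfies
$$\sup_{\mathcal C_d}\mathrm E\|\tilde\varphi-\varphi\|^2\le\frac dn\,n^{C_*B\theta^{3/2}+o(1)}\quad\text{if }d\le\theta d_n,$$
$$\sup_{\mathcal B_d}\mathrm E\|\tilde\varphi-\varphi\|^2\le\frac dn\,n^{C_*B^{2/3}\theta+o(1)}\quad\text{if }d\le\theta d_n'.$$
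In both cases, the minimax risk is at least a positive constant times $d/n$.

The estimator is thus uniformly consistent when $B\theta^{3/2}$ is small. The next theorem, proved in Appendix C, shows that no estimator is when $B\theta^{3/2}$ is large.

*Theorem 2:* For $d<n$,
$$\liminf\mathcal M(\mathcal C_d)\ge(B-C_*\theta^{-3/2})_+^2\quad\text{if }d\ge\theta d_n,$$
$$\liminf\mathcal M(\mathcal B_d)\ge\tfrac14(B-C_*\theta^{-3/2})_+^2\quad\text{if }d\ge\theta d_n'.$$

The zero estimator has risk at most $B^2$. Letting $\theta$ tend to zero or infinity therefore gives the following.

*Corollary 1:* If $d/d_n\to0$, then $\mathcal M(\mathcal C_d)=n^{o(1)}d/n$. If $d/d_n\to\infty$ and $d<n$, then $\mathcal M(\mathcal C_d)\to B^2$.

The form of $d_n$ has an informal explanation. A log-spectral bump of degree $d$ can be confined, up to undetectable tails, to a band of width $\ell\asymp(\ln n)/d$. Leakage hides this band if $\varphi$ reaches a height of order $n\ell$ on a nearby set of logarithmic capacity comparable to $\ell$. Such a set can be built from only $\ln(d\ell)\asymp\ln\ln n$ peaks of width $1/d$. Their energy is of order
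$$(n\ell)^2(\ln\ln n)/d\asymp(d_n/d)^3 .$$
Theorem 1 shows that no other construction leads to a smaller critical order.

## IV. Comparison With *SURESmooth*

*SURESmooth* has the form $\mathbf S\hat{\mathbf c}$, where the smoothing matrix $\mathbf S$ is selected from a search set. Its optimality theorem [3, Th. 2] assumes that this set has polynomial size and that its members have uniformly bounded operator norms. The next result covers every such procedure, however $\mathbf S$ is selected. It is proved in Appendix D.

*Theorem 3:*

(a) If $d=o(\ln^2n)$, the risk of $\hat{\mathbf c}$ truncated at lag $d$ tends to zero uniformly on $\mathcal C_d$.

(b) Let $d/\ln^2n\to\infty$ and $d=o(n)$. Take $c_k=-\alpha(1-k/d)_+$, with $\alpha>0$ chosen so that $\|\mathbf c\|=B$. This cepstrum belongs to $\mathcal B_d$. For any deterministic family $\mathcal S_n$ of polynomially many matrices with uniformly bounded operator norms,
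$$\min_{\mathbf S\in\mathcal S_n}\|\mathbf S\hat{\mathbf c}-\mathbf c\|^2\ge B^2-o_P(1).$$
The same bound holds for every estimator with $|\tilde c_k|\le|\hat c_k|$ for all $k$.

The cepstrum in (b) is a linear ramp followed by zeros, so it varies slowly and is concentrated at small lags. There is no conflict with [3, Th. 2], which assumes (1) and compares the selected smoother only with the rest of its search set. For $d=\lfloor n^\beta\rfloor$ with $0<\beta\le2/3$, every member of that set has loss at least $B^2-o_P(1)$, whereas the minimax risk is $n^{\beta-1+o(1)}$.

## V. Concluding Remarks

For Gaussian signals with bounded cepstral energy, three lengths must be distinguished. Smoothers of the empirical cepstrum, in the sense of Theorem 3, are limited to order $\ln^2n$. The best estimator is limited to order $d_n$. Model (1) suggests order $n$.

These are worst-case statements, and the difficult signals depend on $n$. Those in Theorem 2 have dynamic range $\exp(n^{1/3+o(1)})$. We have found the order of the critical length, but not its constant. The proposed estimator uses $d$ and $B$ and involves an exhaustive search, so it is not offered as a practical algorithm.

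## Appendix A
## Auxiliary Results

Throughout, $n$ is large. The positive constants $C_i$ and $\epsilon_i$ are absolute, while $C$ may change from line to line and depend on $B$ and $\theta$. In Appendices A–C we have $d=O(d_n')$. Hence every $\varphi\in\mathcal C_d$ satisfies
$$\|\varphi\|_\infty\le B\sqrt{2d+1},\qquad \|\varphi'\|_\infty,\ \|\mathcal D\varphi\|_\infty\le Bd\sqrt{2d+1}\le\Gamma:=n\ln^2n.$$

The Fejér kernel $F_q(t)=\sin^2(qt/2)/\{q\sin(t/2)\}^2$ has degree $q-1$ and mean $1/q$. For $q\ge2$ and $|t|\le\pi$,
$$1-\frac{q^2t^2}{12}\le F_q(t)\le\min\Big\{\frac{\pi^2}{q^2t^2},\ e^{-\epsilon_0\min(q^2t^2,1)}\Big\}.\tag{6}$$
The Poisson kernel is
$$P_s(t)=\sum_ke^{-s|k|+\mathrm ikt}=\frac{\sinh s}{\cosh s-\cos t}.$$
It satisfies $\partial_sP_s=-\mathcal DP_s$. For $0<s\le1$ we have $0<P_s\le3/s$, and $P_s(t)\ge\epsilon_1/s$ when $|t|\le\pi s$.

We use five standard facts, in which $f$ is smooth and real.

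**(F1)** $\mathcal Df\ge0$ at a global maximum of $f$. This follows from (2).

**(F2)** If $\mathcal Df\le K$, then $f\le P_s*f+Ks$. Indeed, $f-P_s*f=\int_0^sP_r*\mathcal Df\,dr$.

**(F3)** If $g$ is a positive trigonometric polynomial of degree at most $k$, then $\mathcal D\ln g\le k$. By Fejér–Riesz factorization, $g$ is a constant times at most $k$ factors $|1-e^{-s+\mathrm i(\omega-t)}|^2$ with $s>0$. Each contributes $1-P_s(\omega-t)\le1$.

**(F4)** For every filter $p$ and every $\varphi\in\mathcal C_d$, we have $|p|^2e^\varphi\le9n^2\|p\|_\varphi^2$. To see this, apply (F2) to $f=\varphi+\ln(|p|^2+\varepsilon)$ with $K=n^2$ and $s=n^{-2}$. Jensen's inequality gives $e^f\le3en^2\langle e^f\rangle$, and we let $\varepsilon\to0$.

**(F5)** If $Z$ is a centered complex Gaussian variable, not necessarily circular, with $\mathrm E|Z|^2=1$, then $P(|\ln|Z|^2|>s)\le Ce^{-s/2}$. The upper tail is Markov's inequality. For the lower tail, the real or imaginary part of $Z$ has variance at least $1/2$.

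*Lemma 1:* For every smooth $\varphi$, (3) has a unique smooth solution. It satisfies $\|\psi\|_\infty\le\|\varphi\|_\infty$, and $\|\psi_1-\psi_0\|_\infty\le\|\varphi_1-\varphi_0\|_\infty$. If $\varphi\in\mathcal C_d$, then
$$\|\psi'\|_\infty\le\Gamma,\qquad\mu\le n^2,\qquad\varphi\le\psi+\ln n,$$
and a filter satisfying (4) exists for every $x$.

*Proof:* Take $K=n\exp(\max\varphi-\min\varphi)$. The operator $(K+\mathcal D)^{-1}$ is convolution with the positive kernel $\int_0^\infty e^{-Ks}P_s\,ds$, whose mean is $1/K$. Therefore
$$\psi\mapsto(K+\mathcal D)^{-1}(K\psi-n+ne^{\varphi-\psi})$$
is a monotone strict contraction of the set of continuous functions with values in $[\min\varphi,\max\varphi]$. Its fixed point solves (3). It is smooth, because $(K+\mathcal D)^{-1}$ gains one Sobolev derivative at each application.

At a maximum of $\psi_1-\psi_0$, (F1) gives $\mu_1\ge\mu_0$, that is, $\psi_1-\psi_0\le\varphi_1-\varphi_0$. This proves the comparison bound and uniqueness. Applied to translates of $\varphi$, it gives $\|\psi'\|_\infty\le\Gamma$. At a maximum of $\varphi-\psi$, which is also a maximum of $\mu$, (F1) gives $\mu\le n+\mathcal D\varphi\le n^2$. Hence $\varphi\le\psi+\ln n$.

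For (4), we discretize $\mu$, as is usual in weighted approximation [9]. Since $\langle\mu\rangle=n$, there are $t_1,\ldots,t_n\in(x,x+2\pi)$ with $(2\pi)^{-1}\int_x^{t_j}\mu=j-\frac12$. Each has circular distance at least $\pi/n^2$ from $x$.

Put $l(t)=\ln|1-e^{\mathrm it}|^2$ and $\bar l=\max(l,-4\ln n)$. Comparing Fourier coefficients gives $l*\mu=\langle\psi\rangle-\psi$. Also $0\le(\bar l-l)*\mu\le n^2\langle\bar l-l\rangle\le C$. The counting function of the $t_j$ is within $1/2$ of $(2\pi)^{-1}\int_x^t\mu$, and $\bar l$ has total variation $O(\ln n)$. Integration by parts thus yields, uniformly in $\omega$,
$$\sum_j\bar l(\omega-t_j)=\langle\psi\rangle-\psi(\omega)+O(\ln n).$$
For $p_0(\omega)=\prod_j(e^{\mathrm i\omega}-e^{\mathrm it_j})$, the left side bounds $\ln|p_0(\omega)|^2$ from above, with equality at $\omega=x$. So $p=p_0/p_0(x)$ satisfies $|p|^2e^\psi\le n^Ce^{\psi(x)}$, and (4) follows. ∎

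## Appendix B
## Proof of Theorem 1: Risk of the Proposed Estimator

### A. The Envelope Determines the Log-Spectrum

The iterated logarithm enters through the following majorant.

*Lemma 2:* Let $\varphi\in\mathcal C_d$, $2/d\le\rho\le1$, and
$$168B^2d\le\epsilon_1n^2\rho^2\ln(d\rho).\tag{7}$$
Then there is a smooth $b\ge|\varphi|$ with $\mathcal Db\ge-n/4$ and $P_\rho*b\le2n\rho$.

*Proof:* Divide the circle into $d$ equal arcs $I_j$ with centers $x_j$, and put $M_j=\max_{I_j}|\varphi|$. As in Gallagher's proof of the large sieve,
$$M_j^2\le|I_j|^{-1}\int_{I_j}\varphi^2+2\int_{I_j}|\varphi\varphi'|.$$
Since $\|\varphi'\|\le Bd$, summation gives $\sum_j M_j^2\le14B^2d$.

Set $\alpha_j=M_j/\{\epsilon_1\ln(d\rho)\}$ if $M_j>n\rho$, and $\alpha_j=0$ otherwise. By (7),
$$\sum_j\alpha_j\le\frac{14B^2d}{n\rho\,\epsilon_1\ln(d\rho)}\le\frac{n\rho}{12}.$$
The positive function $\kappa=\int_{1/d}^\rho P_s\,ds$ is at least $\epsilon_1\ln(d\rho)$ on $[-\pi/d,\pi/d]$. Moreover, $\mathcal D\kappa=P_{1/d}-P_\rho\ge-3/\rho$ and $P_\rho*\kappa\le(3/\rho)\langle\kappa\rangle\le3$. Hence $b=n\rho+\sum_j\alpha_j\kappa(\cdot-x_j)$ has all three properties. ∎

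Fix $C_0=(336/\epsilon_1)^{1/2}$. In case (a) we have $\ln(d\rho)\sim\ln\ln n$ and $d^3\le\theta^3n^2\ln^2n\,\ln\ln n$, so the hypotheses of Lemma 2 hold.

*Lemma 3:* In either case of Section II, suppose that $\varphi_0,\varphi_1\in\mathcal C$ satisfy $\varphi_0\le\psi_1+3A$ and $\varphi_1\le\psi_0+3A$. Then $\|\varphi_1-\varphi_0\|_\infty\le H$.

*Proof:* We first compare the envelopes. At a maximum of $\psi_1-(1-1/n)\psi_0$, (F1) gives $\mu_1-n\ge(1-1/n)(\mu_0-n)$, so $\mu_1\ge1$. At that point,
$$\psi_1\le\varphi_1+\ln n\le\psi_0+3A+\ln n .$$
Since $\|\psi_0\|_\infty\le n$, it follows that $\psi_1-\psi_0\le4A$ everywhere. By symmetry, $\|\psi_1-\psi_0\|_\infty\le4A$.

Next we find a set on which $\Delta=\varphi_1-\varphi_0$ is small. Let $\eta\ge0$ be a fixed smooth bump, rescaled to have support in $[-\delta,\delta]$ and mean $1$. By (2), $|\mathcal D\eta(t)|$ is at most an absolute multiple of $(\delta+|t|)^{-2}$, so $\langle|\mathcal D\eta|\rangle\le C_1/\delta$. With $\delta=16C_1A/n$,
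$$|\mu_1*\eta-\mu_0*\eta|=|(\psi_1-\psi_0)*\mathcal D\eta|\le n/4.$$
Let $\Omega=\{\mu_0*\eta\ge n/2\}$. If $x\in\Omega$, then for each $i=0,1$ there is a point within $\delta$ of $x$ where $\mu_i\ge n/4$, that is, where $\psi_i\le\varphi_i+\ln4$. By Lemma 1, $|\psi_i-\varphi_i|\le\ln n+2\Gamma\delta$ on $\Omega$.

Put $f=\psi_0*\eta$ and $a=4A+2\ln n+4\Gamma\delta=O(\ln^7n)$. We have obtained:

- $f\ge\varphi_0-a$ everywhere;
- $f\le\varphi_0+a$ and $|\Delta|\le a$ on $\Omega$;
- $\mathcal Df=\mu_0*\eta-n<-n/2$ outside $\Omega$.

It remains to extend the bound on $\Delta$ beyond $\Omega$. There is a smooth $b$ with
$$b\ge\varphi_0,\qquad\mathcal Db\ge-n/4,\qquad P_\rho*(b-\varphi_0)\le4n\rho.\tag{8}$$
In case (a), this follows from Lemma 2. In case (b), take $b=1$ and use $|P_\rho*\varphi_0|\le B\sqrt{3/\rho}=\sqrt3\,n\rho$.

Let $u=\ln(1+\Delta^2/a^2)$. By (F3), $\mathcal Du\le2d$. Hence $g=f-b+nu/(8d)$ has $\mathcal Dg<0$ outside $\Omega$. By (F1), its maximum is attained in $\Omega$, where $g\le a+n/(8d)$. Consequently, everywhere,
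$$u\le1+\frac{8d}n(2a+b-\varphi_0)\le2+\frac{8d}n(b-\varphi_0).$$
Now (F2) and (8) give $u\le P_\rho*u+2d\rho\le2+34d\rho$. Thus $|\Delta|\le ae^{1+17d\rho}\le H$. ∎

### B. Accuracy of the Pilot

Note that $W=F_q^m$, $d/q\sim\ln^2n$, and $\sqrt d+\ln n=o(m)$.

We first count the cells. The $j$th Taylor coefficient of $s\mapsto\varphi(x+s/q)$ has modulus at most $n(d/q)^j/j!$. On $|s|\le1$, the terms with $j\ge j_0=\lceil20\ln^2n\rceil$ sum to $o(1)$. Each earlier coefficient has modulus at most $ne^{d/q}$. Sorting these coefficients into intervals of length $1/(2j_0)$ gives an admissible partition. Therefore $|\mathcal F_x|\le\exp(C\ln^4n)$.

By (F5) and a union bound, there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which
$$\big|\ln|p[y]|^2-\ln\|p\|_\varphi^2\big|\le A/2\quad\text{for all }p\in\textstyle\bigcup_j\mathcal F_{\omega_j}.$$
Every $p\in\mathcal F_x$ has $p(x)=1$, so $\|p\|^2_\varphi\ge e^{\varphi(x)}/(9n^2)$ by (F4). For the filter from the cell containing $\varphi$, (4) gives
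$$\|p\|_\varphi^2\le n^Ce^{\psi_*(x)}\big\langle W(\cdot-x)e^{\varphi-\varphi_*}\big\rangle\le n^Ce^{\psi(x)+2}.$$
Here we used $\varphi-\varphi_*\le1$ within $1/q$ of $x$. Elsewhere, $W(\cdot-x)\le e^{-\epsilon_0m}$ and $\varphi-\varphi_*=o(m)$.

On $\mathcal E$, it follows that $\varphi-A+1\le T\le\psi+A-1$ at all Fourier frequencies. By Lemma 1, some candidate then satisfies (5). The selected one has $\varphi_0\le\psi+2A$ and $\varphi\le\psi_0+2A$ at those frequencies. Since $\Gamma/n=o(A)$, the same inequalities hold everywhere with $3A$. Lemma 3 yields
$$\|\varphi_0-\varphi\|_\infty\le H\quad\text{on }\mathcal E.\tag{9}$$

### C. Accuracy of the Refinement

Write $V=\varphi+\beta+\ln Q$, where
$$e^{\beta(x)}=\frac{\langle W(\cdot-x)\Phi\rangle}{\langle W\rangle\Phi(x)},\qquad Q(x)=\frac{\sum_s|z_s(x)|^2}{n\langle W(\cdot-x)\Phi\rangle}.$$
Then $\xi=Q-1$ has mean zero. Put
$$\tau=\frac1{q\sqrt m},\qquad\Lambda(x)=\sup_{0<|t|\le\pi}\frac{|\varphi(x+t)-\varphi(x)|}{|t|},\qquad\mathcal X=\{\tau\Lambda\le1\}.$$
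The $L^2$ boundedness of the Hardy–Littlewood maximal operator gives $\|\Lambda\|\le C\|\varphi'\|\le Cd$. Hence
$$\langle1_{\mathcal X^c}\rangle\le\tau^2\|\Lambda\|^2\le C(d/n)\ln^2n.\tag{10}$$

By (6), $W\ge11/12$ on $|t|\le\tau$. Also $W\le e^{-\epsilon_0t^2/\tau^2}$ on $|t|\le1/q$, and $W\le e^{-\epsilon_0m}$ elsewhere. In particular, $\langle W\rangle\asymp\tau$. For $x\in\mathcal X$, bound $|\varphi(x+t)-\varphi(x)|$ by $\Lambda(x)|t|\le|t|/\tau$ when $|t|\le1/q$, and by $o(m)$ otherwise. This gives
$$|\beta(x)|\le C\{\tau\Lambda(x)+1/n\},\tag{11}$$
$$\frac{W(t)\Phi(x+t)}{\langle W(\cdot-x)\Phi\rangle}\le G(t):=\frac C\tau e^{-|t|/\tau}+\frac1n,\qquad|t|\le\pi.$$

For centered jointly Gaussian variables, $\mathrm{Cov}(|z|^2,|z'|^2)=|\mathrm Ez\overline{z'}|^2+|\mathrm Ezz'|^2$. Summing over time lags by Parseval's identity, we obtain for $x,x'\in\mathcal X$
$$0\le\mathrm{Cov}\{\xi(x),\xi(x')\}\le\frac{(G*G)(x-x')+(G*G)(x+x')}n .$$
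Since $\langle G\rangle\le C$, every Fourier coefficient of $\xi1_{\mathcal X}$ has variance at most $C/n$. Its truncation at lag $d$ therefore has expected squared norm at most $Cd/n$. Since $\langle G^2\rangle\le C/\tau$, we also have $\mathrm E\xi^2\le C/(n\tau)\le Cm^{-1/2}$ on $\mathcal X$.

Next we bound $R=\tilde V-\varphi-\xi1_{\mathcal X}$ on $\mathcal E$. Outside $\mathcal X$, (9) gives $|R|\le2H+1$. On $\mathcal X$, put $\bar\xi=\xi1_{\{|\xi|\le1\}}$. The clipping interval contains $\varphi+\bar\xi$, so
$$|R|\le|V-\varphi-\bar\xi|+|\xi-\bar\xi|\le|\beta|+C\xi^2(1+|\ln Q|).$$
We may write $Q=\sum_i\lambda_iZ_i^2$ with independent standard normal $Z_i$, $\lambda_i\ge0$, and $\sum_i\lambda_i=1$. Then $\sum_i\lambda_i\ln Z_i^2\le\ln Q\le Q$, so $\mathrm E(\ln Q)^4\le C$. Gaussian hypercontractivity gives $\mathrm E\xi^8\le C(\mathrm E\xi^2)^4$. By the Cauchy–Schwarz inequality,
$$\mathrm E\{\xi^4(1+|\ln Q|)^2\}\le C/m\le Cd/n .$$
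Together with (10) and (11), this shows that $\mathrm E(\|R\|^21_{\mathcal E})\le CH^2(d/n)\ln^2n$.

Truncation does not increase the norm, and outside $\mathcal E$ the loss is at most $(2B+H+1)^2$. Therefore
$$\mathrm E\|\tilde\varphi-\varphi\|^2\le C\,\frac dn\,e^{34d\rho}\ln^{18}n .$$
Substituting the two values of $\rho$ proves both upper bounds.

### D. The Lower Bound of Order $d/n$

This part is standard [13, Ch. 2]. For a small fixed $\alpha>0$ and $\sigma\in\{\pm1\}^d$, let $\varphi_\sigma=2\alpha n^{-1/2}\sum_{k=1}^d\sigma_k\cos k\omega$. Hoeffding's inequality at the Fourier frequencies, together with $\|\varphi_\sigma'\|_\infty=o(n)$, shows that at least half of these functions satisfy $|\varphi_\sigma|\le1$. These lie in $\mathcal B_d$.

For large $d$, greedy packing selects $e^{\epsilon_2d}$ of them at mutual Hamming distance at least $d/8$. Their squared distances are then at least $\alpha^2d/n$. Their covariance matrices have eigenvalues in $[1/e,e]$, so the Kullback–Leibler divergences are at most $Cn\|e^{\varphi_\sigma}-e^{\varphi_{\sigma'}}\|^2\le C\alpha^2d$. Fano's inequality gives the claim. For bounded $d$, use the two constant log-spectra $\pm\alpha n^{-1/2}$. ∎

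## Appendix C
## Proof of Theorem 2: Indistinguishable Cepstra

The classes increase with $d$, so we may take $d=\lceil\theta d_n\rceil$ or $d=\lceil\theta d_n'\rceil$. We construct $\varphi_0,\varphi_1$ in the relevant class such that
$$\big|\|p\|_{\varphi_1}^2-1\big|\le n^{-3/2}\quad\text{whenever }\|p\|_{\varphi_0}=1.\tag{12}$$
The $2n$ generalized eigenvalues of the two covariance matrices then lie within $n^{-3/2}$ of $1$. The Kullback–Leibler divergence is thus $O(n^{-2})$, and the total variation distance is $O(1/n)$. Le Cam's two-point argument [13] gives
$$\mathcal M\ge\{1-O(1/n)\}\,\|\varphi_1-\varphi_0\|^2/4.\tag{13}$$

In this appendix, redefine $m=\lceil\ln n\rceil$ and $q=\lfloor d/m\rfloor$. Put $\ell=e\pi/q$ and $I=[-\ell,\ell]$. The bump to be hidden is $\chi=\lambda F_q^m$, where $\lambda\geq0$ will be chosen so that $\|\chi\|\le B$. Its degree is less than $d$. By (6), $F_q^{2m}\ge5/6$ on $|t|\le1/(q\sqrt m)$, and $F_q\le e^{-2}$ outside $I$. Hence
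$$\lambda\le C\sqrt d\,(\ln n)^{-1/4},\qquad0\le\chi\le\lambda n^{-2}=o(n^{-3/2})\ \text{ outside }I.\tag{14}$$
In both constructions, $|\varphi_1-\varphi_0|\le2\chi$. To prove (12), it therefore suffices to show that
$$|p|^2(e^{\varphi_0}+e^{\varphi_1})\le n^{-2}\ \text{ on }I\quad\text{whenever }\|p\|_{\varphi_0}=1.\tag{15}$$

### A. Masking by Peaks

Let $d=\lceil\theta d_n\rceil$, $J=\lceil\ln\ln n\rceil$, and $x_j=\ell(2+j/J)$. With $C_2$ to be chosen, put $M=C_2n\ell$ and
$$\zeta(\omega)=M\sum_{j=1}^J\{F_d(\omega-x_j)+F_d(\omega+x_j)\}.$$
We have $d\ell\asymp\ln n$ and $M^2\asymp\theta^{-3}d/J$, with absolute implied constants. By (14), $\lambda+\ln n=o(M)$.

The spacing $\ell/J$ is much larger than $1/d$, so (6) gives $0\le\zeta\le C_3M$. Consequently,
$$\|\zeta\|^2\le C_3M\langle\zeta\rangle=2C_3M^2J/d\le C_4^2\theta^{-3}.$$
Also by (6), $\zeta\le2JM\pi^2/(d\ell)^2=o(M)$ on $I$, while $\zeta\ge M/2$ on
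$$\Xi=\bigcup_j[x_j-1/d,\ x_j+1/d]\subset[2\ell,4\ell].$$
We may assume $B>C_4\theta^{-3/2}$. Choose $\|\chi\|=B-C_4\theta^{-3/2}$, and set $\varphi_0=\zeta-\chi$ and $\varphi_1=\zeta+\chi$. Both belong to $\mathcal C_d$.

Let $\|p\|_{\varphi_0}=1$. By (F4), $\ln|p|^2\le\ln(9n^2)+\lambda-\zeta$ on the real line. For complex $z$, the maximum modulus principle gives $|p(z)|\le e^{2n|\mathrm{Im}\,z|}\|p\|_\infty$. Thus the subharmonic function
$$v(z)=\ln|p(z)|^2-\ln(9n^2)-\lambda-32n\ell$$
is nonpositive on the disk $|z|\le r:=8\ell$, and is at most $-M/2$ on $\Xi$.

We now use the classical two-constants argument [14]. Consider the Green potential
$$U(z)=\frac1{|\Xi|}\int_\Xi\ln\left|\frac{r^2-zt}{r(z-t)}\right|dt.$$
It is continuous on the disk, harmonic off $\Xi$, and zero on the boundary. For $z\in I$, the integrand is at least $\ln(60/40)$.

Everywhere in the disk, the integrand is at most $\ln(2r/|\mathrm{Re}\,z-t|)$. The two intervals of $\Xi$ nearest to $\mathrm{Re}\,z$ contribute at most $2\{1+\ln(2rd)\}/J=O(1)$ to $U$. The others lie at distances at least $i\ell/(2J)$, $1\le i\le J$, with each $i$ used at most twice. They contribute at most $(2/J)\sum_{i\le J}\ln(32J/i)=O(1)$. Hence $\sup U\le C_5$, independently of $C_2$.

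The maximum principle, applied off $\Xi$, gives $v\le-MU/(2C_5)$. So $v\le-\epsilon_3M$ on $I$, where $\epsilon_3$ does not depend on $C_2$. Taking $C_2=64/\epsilon_3$, we obtain
$$\ln|p|^2\le-\epsilon_3M/2+o(M)\quad\text{on }I.$$
Both log-spectra are $o(M)$ on $I$, so (15) holds. Since $\|\varphi_1-\varphi_0\|=2\|\chi\|$, (13) proves the first bound.

### B. Masking by a Valley

Let $d=\lceil\theta d_n'\rceil$, $q_0=\lfloor q/10\rfloor$, and $M=3000n/q_0$. Put $\varphi_0=-MF_{q_0}$. As $q_0\sim\theta n^{2/3}/10$,
$$\|\varphi_0\|^2\le M^2/q_0\le C_6^2\theta^{-3}.$$
Assume $B>C_6\theta^{-3/2}$, choose $\|\chi\|=B-C_6\theta^{-3/2}$, and set $\varphi_1=\varphi_0-\chi$. Both log-spectra belong to $\mathcal B_d$.

Let $s=20/q_0$. By (6), $\varphi_0\le-0.9M$ on $I$, and $\varphi_0\ge-0.1M$ for $s/2\le|t|\le\pi$. Since $s\to0$,
$$\mathcal DP_s(t)=\frac{\cosh s\cos t-1}{(\cosh s-\cos t)^2}\ge\frac1{2s^2}\quad\text{for }|t|\le s/2.$$
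Let $\|p\|_{\varphi_0}=1$ and $f=\ln(|p|^2+\varepsilon)-5ns^2P_s$. By (F3), $\mathcal Df<0$ on $|t|\le s/2$. By (F1), the maximum of $f$ lies outside this interval, where (F4) gives $|p|^2\le9n^2e^{0.1M}$. Letting $\varepsilon\to0$, we find that everywhere
$$|p|^2\le9n^2e^{0.1M+15ns}=9n^2e^{0.2M}.$$
The left side of (15) is therefore at most $18n^2e^{-0.7M}\le n^{-2}$. Now (13) proves the second bound. ∎

## Appendix D
## Proof of Theorem 3: Limits of the Empirical Cepstrum

We couple $\{y_t\}$ with unit Gaussian white noise $\{e_t\}$. Let $Y_j$ and $Z_j$ be their normalized discrete Fourier transforms, so that $\hat\Phi_j=|Y_j|^2$. Let $\hat{\mathbf c}^\circ$ be the empirical cepstrum of $\{e_t\}$. Write $K=2nF_{2n}$, and let $(\cdot,\cdot)$ be the inner product associated with $\|\cdot\|$.

The variables $X_j=\ln|Z_j|^2+\gamma$, $0\le j\le n$, are independent. They have exponential tails by (F5), and are centered unless $j=0,n$. By Parseval's identity, $(\mathbf v,\hat{\mathbf c}^\circ)=\sum_ja_jX_j$ with $\sum_j a_j^2\le C\|\mathbf v\|^2/n$. This and Bernstein's inequality give
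$$\mathrm E(\hat c_k^\circ)^2\le C/n,\qquad P\{|(\mathbf v,\hat{\mathbf c}^\circ)|>\varepsilon\}\le2e^{-\sqrt n/C_\varepsilon},\tag{16}$$
for fixed $\varepsilon>0$, uniformly over deterministic $\mathbf v$ of bounded norm.

We also need a consequence of (F5). For centered complex Gaussian $Y,Z$ with powers bounded away from zero and infinity, $\mathrm E(\ln|Y|^2-\ln|Z|^2)^4$ is bounded. By uniform integrability,
$$\mathrm E|Y-Z|^2\to0\quad\Longrightarrow\quad\mathrm E(\ln|Y|^2-\ln|Z|^2)^2\to0.\tag{17}$$

For (a), obtain $\{y_t\}$ by passing $\{e_t\}$ through the transfer function $\Phi^{1/2}$. Since $\|\varphi\|_\infty=o(\ln n)$,
$$\mathrm E\left|\frac{Y_j}{\Phi(\omega_j)^{1/2}}-Z_j\right|^2\le\frac{\|(\Phi^{1/2})'\|_\infty^2}{\min\Phi}\,\langle t^2K(t)\rangle\le n^{-1+o(1)},$$
uniformly in $j$ and $\varphi$. By (17) and Parseval's identity, $\mathrm E\|\hat{\mathbf c}-\mathbf c-\hat{\mathbf c}^\circ\|^2\to0$. The first bound in (16) completes the proof of (a).

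For (b), we have $\varphi=-\alpha dF_d\le0$ and $\langle|\varphi|\rangle=\alpha\le C/\sqrt d$. Obtain $\{e_t\}$ by adding to $\{y_t\}$ an independent Gaussian signal with spectrum $1-\Phi$. Put $\nu_j=\mathrm E|Y_j|^2=(K*\Phi)(\omega_j)\le1$.

By Markov's inequality, $\Phi\ge1/2$ on at least three quarters of the circle. Since $K(t)\ge\sin^2(nt)/(2n)$, it follows that $\nu_j\ge1/(16n)$. Jensen's inequality gives $-\ln\nu_j\le(K*|\varphi|)(\omega_j)$. The function $K*|\varphi|$ is a trigonometric polynomial of degree less than $2n$, so its average over the $\omega_j$ is $\alpha$. Thus
$$\frac1{2n}\sum_j(\ln\nu_j)^2\le\alpha\ln(16n)\to0.$$
Moreover, $\mathrm E|Y_j/\sqrt{\nu_j}-Z_j|^2=2-2\sqrt{\nu_j}$, which tends to zero uniformly outside a vanishing proportion of the indices. Applying (17) to $Y_j/\sqrt{\nu_j}$, and the moment bound on the exceptional indices, we obtain $\mathrm E\|\hat{\mathbf c}-\hat{\mathbf c}^\circ\|^2\to0$.

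Consequently $(\mathbf c,\mathbf S\hat{\mathbf c})=(\mathbf S^*\mathbf c,\hat{\mathbf c}^\circ)+o_P(1)$ uniformly over $\mathcal S_n$. This is uniformly $o_P(1)$ by (16) and a union bound. If instead $|\tilde c_k|\le|\hat c_k|$, then $(\mathbf c,\tilde{\mathbf c})^2\le2B^2\sum_{k\le d}\hat c_k^2=o_P(1)$, because $d=o(n)$. In either case, the claim follows from $\|\tilde{\mathbf c}-\mathbf c\|^2\ge B^2-2(\mathbf c,\tilde{\mathbf c})$. ∎

## References

[1] B. P. Bogert, M. J. R. Healy, and J. W. Tukey, "The quefrency alanysis of time series for echoes: Cepstrum, pseudo-autocovariance, cross-cepstrum and saphe cracking," in *Proc. Symp. Time Series Anal.*, 1963, pp. 209–243.

[2] P. Stoica and N. Sandgren, "Total-variance reduction via thresholding: Application to cepstral analysis," *IEEE Trans. Signal Process.*, vol. 55, no. 1, pp. 66–72, 2007.

[3] R. C. S. Lai, T. C. M. Lee, R. K. W. Wong, and F. Yao, "Nonparametric cepstrum estimation via optimal risk smoothing," *IEEE Trans. Signal Process.*, 2010, doi: 10.1109/TSP.2009.2036067.

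[4] P. Bloomfield, "An exponential model for the spectrum of a scalar time series," *Biometrika*, vol. 60, pp. 217–226, 1973.

[5] E. Moulines and P. Soulier, "Broadband log-periodogram regression of time series with long-range dependence," *Ann. Stat.*, vol. 27, pp. 1415–1439, 1999.

[6] C. M. Hurvich and J. Brodsky, "Broadband semiparametric estimation of the memory parameter of a long-memory time series using fractional exponential models," *J. Time Ser. Anal.*, vol. 22, pp. 221–249, 2001.

[7] G. K. Golubev, M. Nussbaum, and H. H. Zhou, "Asymptotic equivalence of spectral density estimation and Gaussian white noise," *Ann. Stat.*, vol. 38, pp. 181–214, 2010.

[8] S. Karnik, J. Romberg, and M. A. Davenport, "Thomson's multitaper method revisited," arXiv:2103.11586, 2021.

[9] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Berlin: Springer, 1997.

[10] R. J. Berman, "From Monge–Ampère equations to envelopes and geodesic rays in the zero temperature limit," arXiv:1307.3008, 2013.

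[11] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, pp. 1408–1418, 1969.

[12] P. D. Welch, "The use of fast Fourier transform for the estimation of power spectra," *IEEE Trans. Audio Electroacoust.*, vol. 15, pp. 70–73, 1967.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge, U.K.: Cambridge Univ. Press, 1995.
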